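# The roughness threshold for the multicritical edge statistics of fermion momenta

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Doussal, Majumdar and Schehr predicted that the largest momentum $p_{\max}$ of noninteracting fermions in a $1d$ trap with $V\simeq gx^{2n}$ at its minimum obeys a higher-order Tracy–Widom law, regardless of the rest of the trap. We determine how far this is true at zero temperature, for continuous confining traps with a unique global minimum $V\simeq g|x|^\alpha$. In the semiclassical limit, the law holds at every Fermi energy if and only if $V/|x|^\alpha$ has zero quadratic variation in the coordinate $\mathrm{sgn}(x)|x|^{\alpha+1}$. For $\alpha=2n$ every such trap of class $C^{2n}$ qualifies, while for each $\gamma<2n$ some $C^\gamma$ trap does not. Brownian roughness away from the minimum creates a Poisson cloud of fermions beyond the edge and multiplies the law by an explicit factor. For fractional Brownian roughness of index below $1/2$ in the allowed region, $p_{\max}$ diverges with Fréchet statistics. For a fixed nonnegative trap and $N\to\infty$, the law survives all continuous perturbations of $x^{2n}$ that are $o(|x|^{(3n-1)/2})$ at infinity, and $o$ cannot be replaced by $O$.

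---

The ground state of a trapped Fermi gas fills a bounded region of phase space, and its extreme particles probe the quantum fluctuations of the boundary. For noninteracting fermions in one dimension, the positions near a regular edge of a smooth trap are described by the Airy kernel [1]. The momenta are richer. Le Doussal, Majumdar and Schehr [2] found that a minimum $V\simeq gx^{2n}$ leads to a law $\mathcal F_{2n}$ for $p_{\max}$, which is the Tracy–Widom (TW) law only for $n=1$. They obtained it by linearizing the kinetic energy, and concluded that the minimum alone selects the universality class.

The laws $\mathcal F_{2n}$ are now well understood. Their relation to the Painlevé II hierarchy was proved in [3] and extended to positive temperature in [4]. They were also shown to govern multicritical Schur measures [5]. For the trap itself, convergence for $n\ge2$ appears in [4] as an expectation for smooth potentials, and we know of no published proof. At the other extreme, a hard box is known to produce an algebraic momentum tail containing of order one fermion [6].

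How irregular may the trap be? A momentum measurement sees the whole trap at once, so a ripple anywhere in it can push a fermion past the edge. In random matrix theory the analogous question has a complete answer. For Wigner matrices, the TW law holds exactly under a tail condition on the entries [7], and heavier tails give Poisson and Fréchet statistics [8]. Here we obtain the corresponding picture for fermion momenta, with quadratic variation in the role of the tail.

We take the mass to be $1/2$, so that $H=p^2+V(x)$ with $p=-i\hbar\partial_x$. A *trap* is a continuous $V\ge0$ tending to $+\infty$ at $\pm\infty$. It has *order* $\alpha>0$ if $V>0$ off the origin and $w(x)=V(x)/|x|^\alpha\to g>0$ as $x\to0$. The levels up to the Fermi energy $\mu>0$ are filled. The momenta then form the determinantal process of the projector $\Pi=\mathbf 1(H\le\mu)$. Set

$$p_e=\sqrt\mu,\qquad \ell=(2p_e\hbar/g)^{1/(\alpha+1)},\qquad p_N=\hbar/\ell .$$

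With $P=-i\partial_X$, define

$$\Pi_\alpha=\mathbf 1(P+|X|^\alpha<0),\qquad \mathcal F_\alpha(s)=\det\big(1-\mathbf 1(P>s)\,\Pi_\alpha\mathbf 1(P>s)\big).$$

For $\alpha=2n$, the generalized eigenfunctions of $P+X^{2n}$ are translates of $\mathrm{Ai}_{2n+1}$ in the $P$ representation, so this is the law of [2]. The prediction is

$$\mathrm{Prob}(p_{\max}\le p_e+sp_N)\longrightarrow\mathcal F_\alpha(s)\quad\text{for all }s.\tag{1}$$

Put $y=\mathrm{sgn}(x)|x|^{\alpha+1}$ and $W(y)=w(x)$. We say that $V$ satisfies (Q) on an open set $\Omega$ if

$$\lim_{h\downarrow0}\frac1h\int_{y(J)}|W(y+h)-W(y)|^2\,dy=0\quad\text{for every compact }J\subset\Omega.\tag{Q}$$

This is the vanishing of the quadratic variation in the sense of [9]. Away from the origin it just means $\int_J|V(x+h)-V(x)|^2dx=o(h)$.

**Theorem 1.** *Let $V$ be a trap of order $\alpha$, fix $\mu$, and let $\hbar\to0$.*

*(a) If (Q) holds on a neighbourhood of $\{V\le\mu\}$, then (1) holds.*

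*(b) If $\lim_{s\to\infty}\liminf_{\hbar\to0}\mathrm{Prob}(p_{\max}\le p_e+sp_N)=1$, then (Q) holds on $\{V<\mu\}$.*

*In particular, (1) holds for every $\mu$ if and only if (Q) holds on $\mathbb R$.*

Convex traps of order $\alpha$ and $C^{2n}$ traps of order $2n$ satisfy (Q). Away from the minimum, any Hölder exponent above $1/2$ is enough. On the other hand, (Q) fails when

$$V(x)=x^{2n}\big(1+|x|^a\sin|x|^{-2a}\big)\quad\text{near }0,\qquad a>0.\tag{2}$$

Such a trap can be smooth off the origin and of class $C^\gamma$ for all $\gamma<(2n+a)/(1+2a)$. This bound tends to $2n$ as $a\downarrow0$.

The next result describes what replaces (1) at the threshold and beyond it. Write $k_F(x)=(\mu-V(x))_+^{1/2}$.

**Theorem 2.** *Let $V$ be a trap and $0<\beta\le1/2$. Suppose that $h^{-2\beta}|V(x+h)-V(x)|^2dx$ converges vaguely, as $h\downarrow0$, to a locally finite measure $m$. Fix $\mu$ and let $\hbar\to0$.*

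*(a) If $\beta=1/2$, the momenta in $(p_e,\infty)$ converge to a Poisson process of intensity*

$$\nu(p)=\frac1{4\pi^2}\int m(dx)\int_{-k_F(x)}^{k_F(x)}\frac{dk}{(p-k)^4(p+k)^2}.$$

*If in addition $V$ has order $\alpha$ and satisfies (Q) near $0$, then $\mathcal N=\int_{p_e}^\infty\nu$ is finite and*

$$\mathrm{Prob}(p_{\max}\le p_e+sp_N)\longrightarrow e^{-\mathcal N}\mathcal F_\alpha(s).\tag{3}$$

*(b) If $\beta<1/2$, put $K=\hbar^{-(1-2\beta)/(4+2\beta)}$ and $c_\beta=\Gamma(1+2\beta)\sin(\pi\beta)/2\pi$. Then for $s>0$,*

$$\mathrm{Prob}(p_{\max}\le Ks)\longrightarrow\exp\Big(-\frac{c_\beta\int k_F\,dm}{\pi(4+2\beta)}\,s^{-4-2\beta}\Big).$$

For example, take $V=V_1e^{\kappa B}$. Here $V_1$ is a smooth trap of order $2n$, $\kappa\in C_c^\infty(\mathbb R\setminus\{0\})$, and $B$ is a fractional Brownian motion of index $\beta$. Almost surely, $h^{-2\beta}\int_a^b|B(x+h)-B(x)|^2dx\to b-a$ for all $a<b$ [10, Theorem 2.3]. So for $\beta\le1/2$, Theorem 2 applies to almost every sample, with $dm=\kappa^2V^2dx$. For $\beta>1/2$, Theorem 1(a) applies. All these traps agree near their minimum.

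Ref. [2] lets $\mu\to\infty$ at fixed $\hbar$. In that limit $\ell\to\infty$, and the relevant part of the trap lies at infinity.

**Theorem 3.** *Let $\hbar=1$, $\alpha,g>0$, and $\mu\to\infty$. If $V$ is a trap with*

$$V(x)=g|x|^\alpha+o\big(|x|^{(3\alpha-2)/4}\big)\quad\text{as }|x|\to\infty,$$

*then (1) holds. For the trap $V=|x|^\alpha+|x|^{(3\alpha-2)/4}\sin|x|^{1+\alpha/2}$, there is $c>0$ such that $\liminf\mathrm{Prob}(p_{\max}>(1+c)p_e)>0$.*

Thus $x^2+o(|x|)$ always gives the TW law, while $x^2+|x|\sin x^2$ does not. In this limit $x^2+x^4$ gives $\mathcal F_4$, although its minimum is harmonic.

The proofs are in the Supplementary Material. The linearization of [2] amounts to strong convergence of $\Pi$ to $\Pi_\alpha$, and this holds for every trap of order $\alpha$. (Strong convergence was used for scaling limits of determinantal processes in, for example, [11].) The difficulty is to count the fast fermions created far from the minimum. Perturbation theory of individual levels is of no use, since the roughness can be much larger than the level spacing. We instead localize in phase space and solve a Sylvester equation, in the manner of Davis and Kahan [12]. For necessity we apply that equation to both particles and holes. A backscattering resonance then appears, which we remove by averaging over $\hbar$.

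In summary, quadratic variation decides whether the multicritical law holds. When it is finite and located away from the minimum, it also gives the exact correction (3). At a single value of $\mu$, Theorem 1 leaves the turning points undecided. We have not treated discontinuous traps or positive temperature.

### References

1. A. Deleporte, G. Lambert, arXiv:2109.02121.
2. P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. Lett. **121**, 030603 (2018).
3. M. Cafasso, T. Claeys, M. Girotti, arXiv:1902.05595.
4. T. Bothner, M. Cafasso, S. Tarricone, arXiv:2101.03557.
5. D. Betea, J. Bouttier, H. Walsh, arXiv:2307.05303.
6. B. De Bruyne, D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, arXiv:2104.05068.
7. J. O. Lee, J. Yin, Duke Math. J. **163**, 117 (2014).
8. A. Soshnikov, Electron. Commun. Probab. **9**, 82 (2004); A. Auffinger, G. Ben Arous, S. Péché, Ann. Inst. H. Poincaré Probab. Stat. **45**, 589 (2009).
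9. F. Russo, P. Vallois, Stochastic Process. Appl. **59**, 81 (1995).
10. M. B. Marcus, J. Rosen, Ann. Probab. **36**, 594 (2008).
11. F. Bornemann, SIGMA **12**, 083 (2016).
12. C. Davis, W. M. Kahan, SIAM J. Numer. Anal. **7**, 1 (1970).
13. M. Reed, B. Simon, *Methods of Modern Mathematical Physics I*, Section VIII.7.
14. E. B. Davies, *Spectral Theory and Differential Operators*, Chapter 2.

---

# Supplementary Material

## A. Notation and Hilbert–Schmidt estimates

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt (HS) norm, and $|\cdot|_2$, $|\cdot|_\infty$ for norms of functions. Constants in $\lesssim$ and $\asymp$ may depend on the fixed data and on the constants in the hypotheses. They never depend on $\hbar$ or on the scales $L,\lambda,\Lambda,\varepsilon$.

With $Q_a=\mathbf 1(p>a)$, the determinantal structure gives

$$\mathrm{Prob}(p_{\max}\le a)=\det(1-Q_a\Pi Q_a)\le\exp(-\|Q_a\Pi\|_2^2).\tag{4}$$

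**The modulus of continuity.** Let $\hat U$ be the unitary Fourier transform, and $\Delta_\tau U=U(\cdot+\tau)-U$. By Plancherel,

$$\omega(U,t)^2:=\int|\hat U(q)|^2\min(1,t^2q^2)\,dq\asymp\frac1t\int_0^t|\Delta_\tau U|_2^2\,d\tau\asymp\inf_{U=U_1+U_2}\big(|U_1|_2^2+t^2|U_2'|_2^2\big).\tag{5}$$

Also $|\Delta_tU|_2\le2\omega(U,t)$ and $\omega(U,t)\le\min(|U|_2,t|U'|_2)$. By (5), a bi-Lipschitz change of variable alters $\omega$ by a bounded factor, and

$$\omega(fU,t)\lesssim|f|_\infty\,\omega(U,t)+t|f'|_\infty|U|_2.\tag{6}$$

**Commutators.** Multiplying the momentum kernel of $U(x)$ by a function $F(p,k)$ gives an operator of squared HS norm

$$\frac1{2\pi\hbar}\int dq\,|\hat U(q)|^2\int dk\,|F(k+\hbar q,k)|^2.\tag{7}$$

We use three kinds of smooth functions with values in $[0,1]$.

- A *cutoff of scale $L$* is a function $\theta(x)$ whose support is compact, of measure $\lesssim L$, with $|\theta^{(j)}|\lesssim L^{-j}$ for $j=1,2$. We always have $\hbar\lesssim L$.
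- A *bump of scale $\Lambda$* is a function $\chi(p)$ with $|\chi'|\lesssim1/\Lambda$, supported in a compact interval $S$ of length $\lesssim\Lambda$ on which $|p|\lesssim1+\Lambda$.
- A *step of scale $\Lambda$* rises from $0$ to $1$ over a length $\asymp\Lambda$, with derivative $\lesssim1/\Lambda$.

Let $\rho=(1+p^2)^{-1/2}$. We have $[p^2,\theta]=-2i\hbar p\theta'+\hbar^2\theta''=-2i\hbar\theta'p-\hbar^2\theta''$. Formula (7) then gives

$$\|[U,\chi]\|_2^2\lesssim\frac\hbar\Lambda|U'|_2^2,\qquad\|[\theta,\chi]\|_2^2\lesssim\frac\hbar{\Lambda L},\qquad\|\chi[p^2,\theta]\|_2^2\lesssim\Lambda^2(1+\Lambda)^2\frac{\hbar}{\Lambda L},\tag{8}$$

$$\|[U,\chi]\|_2^2\lesssim\frac\Lambda\hbar\,\omega(U,\hbar/\Lambda)^2,\qquad\|[U,\chi]\rho\|_2^2\lesssim\frac1\hbar\,\omega(U,\hbar/\Lambda)^2.\tag{9}$$

The first two bounds in (8) also hold for steps. Since $p^2\le H$, we have $\|\rho^{-1}\Pi\|\lesssim1$.

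## B. Upper bound on the number of fast fermions

**The Sylvester equation.** Take a cutoff $\theta$, a bump $\chi$ supported in $S$, and a constant $v$. Put $U=\theta(V-v)$. Let $\tilde V$ equal $V$ on $\mathrm{supp}\,\theta$, and extend it by one of the values it takes there. Let $A$ be the compression of $p^2+\tilde V$ to the range of $\mathbf 1_S(p)$. Its spectrum lies between the extreme values of $p^2+V(x)$ on $S\times\mathrm{supp}\,\theta$.

If $H\psi=E\psi$, then

$$(p^2+v-E)\chi\theta\psi=\chi[p^2,\theta]\psi-\chi U\psi,\qquad(\tilde V-v)\chi\theta\psi=U\chi\psi+(\tilde V-v)[\chi,\theta]\psi .$$

Adding these and projecting on $S$ gives

$$(A-E)\chi\theta\psi=R\psi,\qquad R=\mathbf 1_S(p)\big([U,\chi]+\chi[p^2,\theta]+(\tilde V-v)[\chi,\theta]\big).\tag{10}$$

If $A\ge\mu+\gamma$ with $\gamma>0$, then $\chi\theta\Pi=\int_0^\infty e^{-tA}R\,\Pi e^{tH}dt$. Therefore

$$\|\chi\theta\Pi\|_2\le\gamma^{-1}\|R\Pi\|_2,\qquad\|\chi\theta\Pi\|\le\gamma^{-1}\|R\|.\tag{11}$$

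**Lemma 1.** *Let $\theta$ be a cutoff of scale $L$. Assume one of the following:*

*(i) $V\asymp\Lambda\lesssim1$ on $\mathrm{supp}\,\theta$, and $a=p_e-c\Lambda$ with $c>0$ a small constant;*

*(ii) $V\lesssim\Lambda$ on $\mathrm{supp}\,\theta$, and $a=p_e+\Lambda$.*

*Then*

$$\|Q_a\theta\Pi\|_2^2\lesssim\frac\hbar{\Lambda L}+\frac{\omega(\theta V,\hbar/\Lambda)^2}{\hbar\Lambda(1+\Lambda)^3}.$$

*Proof.* Choose bumps $\chi_j$ of scales $\Lambda_j=2^j\Lambda$, $j\ge0$, with $\sum\chi_j^2\ge1$ on $[a,\infty)$. Take $\chi_j$ supported in $p_e+[\Lambda_j/2,3\Lambda_j]$, except that in case (i) $\chi_0$ is supported in $p_e+[-2c\Lambda,3\Lambda]$.

For each $j$, (11) applies with $v=0$ and $\gamma\gtrsim\Lambda_j(1+\Lambda_j)$. By (9),

$$\|[\theta V,\chi_j]\Pi\|_2^2\lesssim\min(\Lambda_j,1)\,\hbar^{-1}\omega(\theta V,\hbar/\Lambda_j)^2 .$$

The other two terms of $R$ are bounded by (8). Hence $\|\chi_j\theta\Pi\|_2^2$ obeys the stated bound with $\Lambda_j$ in place of $\Lambda$. Since $\omega$ increases with $t$, the sum over $j$ is geometric. ∎

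**The forbidden region.** Let $\zeta\in C_c^\infty$ be real and equal to $1$ near $\{V\le\mu\}$, and put $\theta=1-\zeta$. For $H\psi=E\psi$ with $E\le\mu$ and $|\psi|_2=1$,

$$c|\theta\psi|_2^2\le\langle\theta\psi,(H-E)\theta\psi\rangle=\hbar^2|\theta'\psi|_2^2 .$$

Neumann bracketing gives $\mathrm{tr}\,\Pi\lesssim1/\hbar$. Thus

$$\|(1-\zeta)\Pi\|_2^2\lesssim\hbar.\tag{12}$$

## C. Dyadic form of the condition (Q)

By (5) and (6), (Q) holds on an open set $\Omega\not\ni0$ exactly when $\omega(\theta V,h)^2=o(h)$ for all $\theta\in C_c^\infty(\Omega)$.

To treat the origin, fix an even $\sigma\in C_c^\infty(-2,2)$, nonincreasing in $|x|$ and equal to $1$ on $[-1,1]$. For $L$ a power of $2$, put

$$\theta_L=\sigma(x/L)-\sigma(2x/L),\quad\lambda=\lambda_L=L^\alpha,\quad U_L=\theta_L\,(V-g|x|^\alpha),\quad\varepsilon_L=\sup_{|x|\le4L}|w-g|.$$

Let $\tilde\theta_L$ be a cutoff of scale $L$, equal to $1$ on $\mathrm{supp}\,\theta_L$ and supported in $L/4\le|x|\le4L$. Given a power of two $L_0$, define

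$$M(h)=\sum_{L\le L_0}\lambda^{-1}\omega(U_L,h/\lambda)^2.\tag{13}$$

**Lemma 2.** *If (Q) holds near $[-2L_0,2L_0]$, then $M(h)=o(h)$. If $M(h)=o(h)$, then (Q) holds on $(-L_0,L_0)$.*

*Proof.* Put $e_L=\varepsilon_L^2\min(L\lambda,h^2/(L\lambda))$. Since $\varepsilon_L\to0$ as $L\to0$, we have $\sum_Le_L=o(h)$.

Let $u_L(y)=\theta_L(x)(w(x)-g)$. Dilate $x$ by $L$ and $y$ by $L\lambda$. Then $U_L/\lambda$ and $u_L$ differ by a fixed bi-Lipschitz change of variable and a fixed smooth nonvanishing factor. By (5) and (6), each of $\lambda^{-1}\omega(U_L,h/\lambda)^2$ and $\omega(u_L,h)^2$ is $\lesssim$ the other plus $e_L$. So $M(h)=o(h)$ if and only if $\sum\omega(u_L,h)^2=o(h)$.

If $L\lambda\le Ch$, then $\omega(u_L,h)^2\lesssim e_L$. Otherwise, with $C$ large and $\tau\le h$,

$$|\Delta_\tau u_L|_2^2\lesssim\int\theta_L^2|\Delta_\tau W|^2dy+e_L .$$

Summing over $L$ and averaging over $\tau$ proves the first claim.

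Conversely, $\sum u_L=W-g$ for $|x|\le L_0$. At each $y$, at most four of the $\Delta_hu_L(y)$ are nonzero. Thus $|\Delta_h\sum u_L|_2^2\lesssim\sum\omega(u_L,h)^2$, which proves the second claim. ∎

**Examples.** Suppose $V$ is locally Lipschitz off $0$, with $|V'|\lesssim|x|^{\alpha-1}$ near $0$. The terms of (13) are then $\lesssim\min(\varepsilon_L^2L\lambda,\,h^2/(L\lambda))$, and their sum is $o(h)$. This covers convex traps of order $\alpha$ and $C^{2n}$ traps of order $2n$.

For (2) we have $W=1+|y|^{a'}\sin|y|^{-2a'}$, with $a'=a/(2n+1)$. Let $y_h=h^{1/(1+2a')}$. There is an interval of length $\asymp y_h$, located at $y\asymp y_h$, on which a shift by $h$ changes the phase by an amount in $[1,2]$. This interval contains many periods. Hence $\int|\Delta_hW|^2\gtrsim y_h^{1+2a'}=h$, and (Q) fails.

## D. Convergence to the multicritical law

We use the unitary rescaling $x=\ell X$, $p=p_e+p_NP$. Put $Q=Q_{p_e+sp_N}$ and $\sigma_0=\sigma(x/L_0)$. In the next lemma the trap may depend on $\hbar$.

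**Lemma 3.** *Assume that*

- *$V(\ell X)/(g\ell^\alpha)\to|X|^\alpha$ locally uniformly;*
- *$V\asymp|x|^\alpha$ for $\ell\le|x|\le2L_0$;*
- *the terms of $M(\hbar)$ with $L\ge2\ell$ sum to $o(\hbar)$.*

*Then $Q\sigma_0\Pi\to\mathbf 1(P>s)\Pi_\alpha$ in HS norm.*

*Proof.* **The strong limit.** After rescaling,

$$\frac{H-\mu}{2p_ep_N}=P+\frac{p_N}{2p_e}P^2+\frac{V(\ell X)}{g\ell^\alpha}.$$

On the common core $C_c^\infty$ this converges to $P+|X|^\alpha$, so it converges in the strong resolvent sense. The limit is $e^{-i\Phi}Pe^{i\Phi}$ with $\Phi'=|X|^\alpha$, and has no eigenvalues. Hence $\Pi\to\Pi_\alpha$ strongly [13], and $Q\sigma_0\Pi\to\mathbf 1(P>s)\Pi_\alpha$ strongly. It remains to prove precompactness in HS norm as $\hbar\to0$.

**The outer cells.** Take $D$ large and a power of two $L_1\in[D\ell,2D\ell)$. Then

$$\sigma_0=\sigma(x/L_1)+\sum_{L_1<L\le L_0}\theta_L .$$

Let $f_L$ be a step rising between $p_e-c\lambda$ and $p_e-c\lambda/2$. For large $D$ we have $Q=Qf_L$ for all $L>L_1$. By Lemma 1(i),

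$$\|f_L\theta_L\Pi\|_2^2\lesssim\frac\hbar{\lambda L}+\frac{\omega(U_L,\hbar/\lambda)^2}{\hbar\lambda}.$$

The smooth part $g|x|^\alpha\theta_L$ of $\theta_LV$ has been absorbed in the first term.

Now $f_L\theta_L=\tilde\theta_Lf_L\theta_L+[f_L,\tilde\theta_L]\theta_L$, and the $\tilde\theta_L$ have bounded overlap. Using (8),

$$\Big\|Q\sum_L\theta_L\Pi\Big\|_2\lesssim\Big(\sum_L\|f_L\theta_L\Pi\|_2^2\Big)^{1/2}+\sum_L\Big(\frac\hbar{\lambda L}\Big)^{1/2}\lesssim D^{-(\alpha+1)/2}+o(1).$$

**The central cell.** Take $D'\ge D^\alpha$ and $\Lambda=D'p_N$. Lemma 1(ii), with the trivial bound $\omega^2\lesssim L_1^{2\alpha+1}$, gives

$$\|Q_{p_e+\Lambda}\,\sigma(x/L_1)\Pi\|_2^2\lesssim D^{2\alpha+1}/D'.$$

Choose $D$ large and then $D'$ large. For small $\hbar$, the operator $Q\sigma_0\Pi$ is then as close as we wish to

$$\mathbf 1(s<P\le D')\,\sigma(X\ell/L_1)\,\Pi .$$

The factor in front of $\Pi$ stays in a compact set of HS operators, and $\Pi$ converges strongly. This gives precompactness. ∎

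Applied to $V=g|x|^\alpha$, the lemma also shows that $\mathcal F_\alpha$ is well defined and tends to $1$ at $+\infty$.

**Proof of Theorem 1(a).** Let (Q) hold on an open set $\Omega\supset\{V\le\mu\}$. Choose $L_0$ with $[-2L_0,2L_0]\subset\Omega$. Choose $\zeta\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to $1$ near $\{V\le\mu\}\cup\mathrm{supp}\,\sigma_0$.

Lemmas 2 and 3 give the limit of $Q\sigma_0\Pi$. On the support of $\zeta-\sigma_0$ we have $V\asymp1$, so Lemma 1(i) gives

$$\|Q(\zeta-\sigma_0)\Pi\|_2^2\lesssim\hbar+\hbar^{-1}\omega((\zeta-\sigma_0)V,\hbar)^2\to0.$$

With (12), $Q\Pi\to\mathbf 1(P>s)\Pi_\alpha$ in HS norm. Then $Q\Pi Q$ converges in trace norm, and the determinants in (4) converge. ∎

## E. Lower bound on the number of fast fermions

Consider the following local setting, with $\lambda\lesssim1$ and $\hbar\lesssim\lambda L$.

- $\theta,\tilde\theta$ are cutoffs of scale $L$, with $\tilde\theta=1$ on $\mathrm{supp}\,\theta$.
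- On $\mathrm{supp}\,\tilde\theta$, a smooth function $V_0$ satisfies $|V_0|\lesssim\lambda$, $|V_0'|\lesssim\lambda/L$ and $|V-V_0|\le\varepsilon\lambda$, where $\varepsilon\le1$.
- $\chi_\pm$ are bumps of scale $\lambda$ supported in $S_\pm$. We require $|p^2-\mu|\lesssim\lambda$ on $S_+$, and $\mu-p^2-V(x)\asymp\lambda$ on $S_-\times\mathrm{supp}\,\theta$.

Put $U=\theta(V-V_0)$, $z=\mu+i\lambda$, and

$$Y=\|\mathbf 1_{S_-}(p)[U,\chi_-](p^2-z)^{-1}\|_2^2 .$$

**Lemma 4.** *In this setting,*

$$\lambda^{-2}\|\chi_+U\chi_-\|_2^2\lesssim\|\chi_+\Pi\|_2^2+\frac\hbar{\lambda L}+\varepsilon^2Y.\tag{14}$$

*Moreover, $Y\lesssim|U|_2^2/(\hbar\lambda)$. If $U$ and $\chi_-$ do not depend on $\hbar$, then for every $h>0$,*

$$\int_0^hY\,d\hbar\lesssim\lambda^{-1}\omega(U,h/\lambda)^2.\tag{15}$$

*Proof.* Choose a constant $C_1$ with $\mu-p^2-V\le C_1\lambda/2$ on $S_-\times\mathrm{supp}\,\theta$. Put $\Pi'=\mathbf 1(\mu-C_1\lambda\le H\le\mu)$ and $\tilde U=\tilde\theta(V-V_0)$. Since $U=\tilde U\theta$ and $|\tilde U|_\infty\le\varepsilon\lambda$,

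$$\|\chi_+U\chi_-\|_2\le\|\chi_+\tilde U\Pi'\|_2+\varepsilon\lambda\|\chi_-\theta(1-\Pi')\|_2.\tag{16}$$

**Particles.** For $H\psi=E\psi$,

$$\chi_+\tilde U\psi=(E-p^2)\chi_+\tilde\theta\psi+\chi_+[p^2,\tilde\theta]\psi-\chi_+\tilde\theta V_0\psi .$$

For $E$ in the window of $\Pi'$, we have $|E-p^2|\lesssim\lambda$ on $S_+$. Commute $\chi_+$ past $\tilde\theta$ and $\tilde\theta V_0$, and use (8). This gives

$$\|\chi_+\tilde U\Pi'\|_2^2\lesssim\lambda^2\Big(\|\chi_+\Pi\|_2^2+\frac\hbar{\lambda L}\Big).$$

**Holes.** Use (10) with $\chi=\chi_-$ and $v=0$. The spectrum of $A$ lies in $[\mu-C_1\lambda/2,\ \mu-c\lambda]$. Every $E$ outside the window is at distance $\gtrsim|E-z|$ from it. Hence

$$\|\chi_-\theta(1-\Pi')\|_2\lesssim\|R(H-z)^{-1}\|_2 .$$

We have $\theta V=U+\theta V_0$ and $[U,\chi_-](1-\tilde\theta)=U[\tilde\theta,\chi_-]$. So by (8),

$$R=\mathbf 1_{S_-}[U,\chi_-]\tilde\theta+R_0,\qquad\|R_0\|_2^2\lesssim\lambda^2\frac\hbar{\lambda L}.$$

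Both $(H-z)^{-1}$ and $p(H-z)^{-1}$ have norm $\lesssim1/\lambda$. Therefore

$$(p^2-z)\tilde\theta(H-z)^{-1}=\tilde\theta+\big([p^2,\tilde\theta]-\tilde\theta V\big)(H-z)^{-1}$$

has norm $\lesssim1$. It follows that $\|\chi_-\theta(1-\Pi')\|_2^2\lesssim Y+\hbar/(\lambda L)$. With (16), this proves (14).

**The average over $\hbar$.** By (7), $Y=(2\pi\hbar)^{-1}\int|\hat U(q)|^2\eta(\hbar q)\,dq$, where

$$\eta(\xi)=\int\mathbf 1_{S_-}(k+\xi)\,\frac{|\chi_-(k+\xi)-\chi_-(k)|^2}{|k^2-z|^2}\,dk\lesssim\lambda^{-1}\min(1,\xi^2/\lambda^2).$$

This gives the pointwise bound on $Y$.

The function $\eta$ has a backscattering peak, coming from $k\approx-p_e$. Its total mass is nevertheless bounded:

$$\int\eta\,d\xi\lesssim\lambda\int|k^2-z|^{-2}dk\lesssim1 .$$

Thus $\int_0^T\eta(\pm\xi)\,d\xi/\xi\lesssim\lambda^{-1}\min(1,T^2/\lambda^2)$, and (15) follows by Fubini. ∎

**Proof of Theorem 1(b).** By (4), the hypothesis implies

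$$\lim_{s\to\infty}\limsup_{\hbar\to0}\|Q_{p_e+sp_N}\Pi\|_2=0.\tag{17}$$

Since (Q) is local, it is enough to prove it near each $x_0$ with $V(x_0)<\mu$. Fix a bump $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. The length $L_0$ will be chosen small.

*If $x_0=0$,* use the cells $\theta_L,\tilde\theta_L$ with $L\le L_0$. Take $\lambda=L^\alpha$, $V_0=g|x|^\alpha$ and $\varepsilon=4^\alpha\varepsilon_{L_0}$. Put

$$\chi_+(p)=\chi\big((p-p_e)/\lambda-2\big),\qquad\chi_-(p)=\chi_+(p+b\lambda),$$

where the constant $b$ is given by $p_e(b-3)=2^{\alpha+1}(g+1)$.

*If $x_0\ne0$,* use a single cell of scale $L=L_0$, with $\theta=1$ near $x_0$. Take $\lambda=1$, $V_0=V(x_0)$, and $\varepsilon$ the oscillation of $V$ on $\mathrm{supp}\,\tilde\theta$. With $\delta^2=(\mu-V(x_0))/2$ and $b=p_e+\delta+1$, put

$$\chi_-(p)=\chi(p/\delta),\qquad\chi_+(p)=\chi_-(p-b).$$

In both cases, for small $L_0$, Lemma 4 applies to each cell with $\hbar\le\lambda L$. Its constants and $b\ge1$ do not depend on $L_0$, while $\varepsilon\to0$ as $L_0\to0$. Sums below run over the cells. Define $M$ as in (13), with $U=\theta(V-V_0)$ in each cell.

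Fix $D\ge1$, and sum (14) over the cells with $\lambda L>D\hbar$. Their intervals $S_+$ have bounded overlap. For small $\hbar$ they lie above $p_e+cD^{\alpha/(\alpha+1)}p_N$. Also $\sum\hbar/(\lambda L)\lesssim1/D$.

The remaining cells occur, for small $\hbar$, only when $x_0=0$. For them

$$\lambda^{-2}\|\chi_+U\chi_-\|_2^2\lesssim\varepsilon_L^2\,\lambda L/\hbar,$$

and these terms sum to $o(1)$ at fixed $D$. Let $\hbar\to0$ and then $D\to\infty$. By (17),

$$\sum\lambda^{-2}\|\chi_+U\chi_-\|_2^2\le o(1)+C\varepsilon^2\sum Y\qquad(\hbar\to0).\tag{18}$$

We have $\int\chi_+(k+\xi)^2\chi_-(k)^2dk\gtrsim\lambda$ for $|\xi-b\lambda|\le c\lambda$. Since $|\hat U|$ is even, (7) gives

$$\int_0^h\|\chi_+U\chi_-\|_2^2\,d\hbar\gtrsim\lambda\int_{|q|>2b\lambda/h}|\hat U|^2dq .$$

Define

$$G(T)=\sum\lambda^{-1}\int_{|q|>\lambda T}|\hat U|^2dq .$$

Then $G(0)\lesssim\sum\lambda L<\infty$ and $M(h)=2h^2\int_0^{1/h}T\,G(T)\,dT$. Integrating (18) over $0<\hbar<h$ and using (15), we obtain

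$$G(2b/h)\le o(h)+C'\varepsilon^2M(h).$$

Fix $L_0$ so small that $4bC'\varepsilon^2\le\frac12$. The locally bounded function $\gamma(T)=TG(T)$ then satisfies

$$\gamma(T)\le o(1)+\frac12\cdot\frac{2b}T\int_0^{T/2b}\gamma\qquad(T\to\infty).$$

Taking suprema over $[0,T]$ shows that $\gamma$ is bounded. Taking upper limits then gives $\limsup\gamma\le\frac12\limsup\gamma$. So $\gamma\to0$ and $M(h)=o(h)$. By Section C, (Q) holds near $x_0$. ∎

## F. A fixed trap at large Fermi energy

Dilate $x$ by $r=\mu^{1/\alpha}$ and divide $H$ by $\mu$. We obtain the semiclassical problem with

$$\mu=1,\qquad\hbar=r^{-1-\alpha/2},\qquad V_\hbar(x)=r^{-\alpha}V(rx).$$

The ratio $(p-p_e)/p_N$ is unchanged, and $r\ell\to\infty$.

**Convergence.** The hypothesis of Theorem 3 becomes

$$\big|V_\hbar(x)-g|x|^\alpha\big|\le o(\hbar^{1/2})\,|x|^{(3\alpha-2)/4}\qquad\text{uniformly for }|x|\ge\ell .$$

The right side is $o(|x|^\alpha)$ uniformly in this range. The first two assumptions of Lemma 3 follow, using that $V$ is locally bounded. For the third,

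$$\sum_{2\ell\le L\le L_0}\lambda^{-1}|U_L|_2^2\le o(\hbar)\sum_{L\le L_0}L^{\alpha/2}=o(\hbar).$$

Take $L_0$ with $gL_0^\alpha>2$. The proof of (12) applies to $\zeta=\sigma_0$, uniformly in $\hbar$. Hence $Q\Pi$ converges in HS norm, and (1) follows.

**Sharpness.** The second potential in Theorem 3 is $|x|^\alpha(1+\Phi^{-1/2}\sin\Phi)$ with $\Phi=|x|^{1+\alpha/2}$, so it is a trap. It rescales to

$$V_\hbar=|x|^\alpha+\hbar^{1/2}|x|^{(3\alpha-2)/4}\sin(\Phi/\hbar).$$

Choose $x_0\in(0,1)$ with $b=\Phi'(x_0)>1$. Choose $\delta>0$ with $b-2\delta>1$ and $8\delta^2<1-x_0^\alpha$. Put $\chi_-(p)=\chi(p/2\delta)$ and $\chi_+(p)=\chi_-(p-b)$. Take fixed cutoffs $\theta,\tilde\theta$ supported close enough to $x_0$ that $|\Phi'-b|\le\delta/2$ there, and that Lemma 4 applies with $\lambda=1$ and $V_0=|x|^\alpha$.

Then $\varepsilon=O(\hbar^{1/2})$ and $U=\hbar^{1/2}u\sin(\Phi/\hbar)$, for a fixed nonzero $u\in C_c^\infty$. By non-stationary phase,

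$$\int_{|\hbar q-b|\le\delta}|\hat U|^2dq=\hbar\big(\tfrac14|u|_2^2+o(1)\big).$$

By (7), $\|\chi_+U\chi_-\|_2^2\gtrsim1$. On the other hand $\varepsilon^2Y=O(\hbar)$. So (14) gives $\liminf\|\chi_+\Pi\|_2>0$. By (4), $p_{\max}>b-2\delta$ with probability bounded away from zero. This completes the proof of Theorem 3. ∎

## G. Poisson and Fréchet statistics

Assume the hypothesis of Theorem 2. Put $K=\hbar^{-(1-2\beta)/(4+2\beta)}$, so that $K=1$ when $\beta=1/2$. With $h=\hbar/K$ we have

$$\hbar^{-1}=K^4h^{-2\beta}.$$

**The spectrum of the roughness.** Let $\theta\in C_c^\infty$ be real, $v$ a constant, and $U=\theta(V-v)$. Write $m(\theta^2)=\int\theta^2dm$. Then $t^{-2\beta}|\Delta_tU|_2^2\to m(\theta^2)$ as $t\downarrow0$, and this ratio is bounded for all $t>0$. In particular,

$$\omega(U,t)^2\lesssim(m(\theta^2)+o(1))\,t^{2\beta}.$$

Let $\varpi_h$ be the image of $h^{-2\beta}|\hat U(q)|^2dq$ under $\xi=hq$. Then

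$$\int2(1-\cos\tau\xi)\,d\varpi_h\longrightarrow m(\theta^2)|\tau|^{2\beta}=m(\theta^2)\int2(1-\cos\tau\xi)\,\frac{c_\beta\,d\xi}{|\xi|^{1+2\beta}},$$

and the left side is $O(|\tau|^{2\beta})$ uniformly in $h$. Every even function in $C_c^\infty(\mathbb R\setminus\{0\})$ is a superposition of the functions $1-\cos\tau\xi$ with a Schwartz weight. As $\varpi_h$ is even, dominated convergence gives

$$\varpi_h\longrightarrow m(\theta^2)\,c_\beta|\xi|^{-1-2\beta}d\xi\quad\text{vaguely on }\mathbb R\setminus\{0\}.\tag{19}$$

Define

$$\nu_{1/2}(x,p)=\frac1{4\pi^2}\int_{-k_F(x)}^{k_F(x)}\frac{dk}{(p-k)^4(p+k)^2},\qquad\nu_\beta(x,p)=\frac{c_\beta k_F(x)}{\pi p^{5+2\beta}}\quad(\beta<\tfrac12).$$

**Lemma 5.** *Let $f\in C_c^\infty(0,\infty)$ and $\zeta\in C_c^\infty(\mathbb R)$ take values in $[0,1]$, and put $f_K=f(p/K)$. If $\beta=1/2$, assume that $\min_{\mathrm{supp}f}p^2+\min_{\mathrm{supp}\,\zeta}V>\mu$. Then $\|f_K\zeta\Pi\|\to0$, and*

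$$\|f_K\zeta\Pi\|_2^2\longrightarrow\int\zeta(x)^2m(dx)\int f(p)^2\nu_\beta(x,p)\,dp .$$

*Proof.* **The operator norm.** Apply (11) with $\theta=\zeta$, $v=0$ and $\gamma\asymp K^2$. Write $f_K$ as a superposition of translations by $O(h)$. Uniform continuity then gives $\|[\zeta V,f_K]\|\to0$ and $\|[\zeta,f_K]\|\to0$. Also $\|f_K[p^2,\zeta]\|\lesssim\hbar K$. This proves the first claim.

**Localization.** For $0\le\varphi_-\le\mathbf 1(\cdot\le\mu)\le\varphi_+$ on $[0,\infty)$, the HS norm in the lemma lies between the two norms obtained by replacing $\Pi$ with $\varphi_\pm(H)$. It therefore suffices to treat $\varphi(H)$, for $\varphi\in C_c^\infty(-1,\mu')$ with $\mu'$ slightly above $\mu$. In the claimed limit, $\mathbf 1(|k|<k_F)$ is then replaced by $\varphi(k^2+V)^2$, and $2k_F$ by the integral of this function over $k$.

Given a small $\varepsilon>0$, take a finite smooth partition $\sum\tau_i^2=1$ such that $V$ oscillates by at most $\varepsilon$ on a neighbourhood of the support of each $\theta_i=\tau_i\zeta$. By (8), $\|[\tau_i,f_K]\|_2\to0$. Therefore

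$$\|f_K\zeta\varphi(H)\|_2^2=\sum_i\big(\|f_K\theta_i\varphi(H)\|_2+o(1)\big)^2 .$$

Fix one $\theta=\theta_i$, and a value $v$ of $V$ on its support. Choose a cutoff $\tilde\theta$ equal to $1$ on $\mathrm{supp}\,\theta$, with $|V-v|\le\varepsilon$ on $\mathrm{supp}\,\tilde\theta$. Let $S$ be the convex hull of $\mathrm{supp}\,f_K$, and put

$$U=\theta(V-v),\quad H_0=p^2+v,\quad T=\mathbf 1_S[U,f_K],\quad Z=f_K\theta\varphi(H).$$

Below, the constants in $\lesssim$ do not depend on the partition, although the $o(1)$ terms may.

**Freezing the potential.** By (10) and (8), $H_0Z-ZH$ equals $T\varphi(H)$ up to an error of HS norm at most $\varepsilon\|Z\|_2+o(K^2)$. On $S$ we have $H_0-\mu'\gtrsim K^2$. With $\varphi_t(E)=\varphi(E)e^{t(E-\mu')}$, it follows that

$$\Big\|Z-\int_0^\infty e^{-t(H_0-\mu')}\,T\varphi_t(H)\,dt\Big\|_2\lesssim\varepsilon\|Z\|_2+o(1).\tag{20}$$

By (9), $\|T\rho\|_2^2\lesssim K^4(m(\theta^2)+o(1))$. So (20) gives $\|Z\|_2\lesssim m(\theta^2)^{1/2}+o(1)$.

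To replace $H$ by $H_0$ in (20), use the identity

$$\tilde\theta(H-z)^{-1}-(H_0-z)^{-1}\tilde\theta=(H_0-z)^{-1}\big([p^2,\tilde\theta]-\tilde\theta(V-v)\big)(H-z)^{-1}.$$

For $z$ in a bounded set, $\rho^{-1}$ times this operator has norm $\lesssim(\varepsilon+o(1))|\mathrm{Im}\,z|^{-2}$.

The Helffer–Sjöstrand formula [14] writes $\varphi_t$ of a self-adjoint operator as an integral of its resolvents over a bounded set of $z$. The weight, which is independent of the operator, is $O(\|\varphi_t\|_{C^3}|\mathrm{Im}\,z|^2)$. Hence

$$\big\|\rho^{-1}\big(\tilde\theta\varphi_t(H)-\varphi_t(H_0)\tilde\theta\big)\big\|\lesssim(\varepsilon+o(1))(1+t)^3 .$$

The same bound holds with $H_0$ in place of $H$. Moreover $T(1-\tilde\theta)=\mathbf 1_SU[\tilde\theta,f_K]\to0$ in HS norm. Inserting these estimates in (20), we get

$$\|Z-Z_0\|_2\lesssim\varepsilon\,m(\theta^2)^{1/2}+o(1),\qquad Z_0=\int_0^\infty e^{-t(H_0-\mu')}\,T\varphi_t(H_0)\,dt.\tag{21}$$

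**The frozen problem.** Since $f_K(k)\varphi(k^2+v)=0$, the momentum kernel of $Z_0$ is that of $U$ multiplied by $-f_K(p)\varphi(k^2+v)/(p^2-k^2)$. By (7),

$$\|Z_0\|_2^2=\frac1{2\pi}\int\varpi_h(d\xi)\int\frac{f(\xi+k/K)^2\,\varphi(k^2+v)^2}{\xi^2(\xi+2k/K)^2}\,dk .$$

The inner integral is continuous in $\xi$ and supported in a fixed compact subset of $(0,\infty)$.

- If $\beta=1/2$, it does not depend on $\hbar$. We substitute $p=\xi+k$ and use $c_{1/2}=1/2\pi$.
- If $\beta<1/2$, it converges uniformly to $f(\xi)^2\xi^{-4}\int\varphi(k^2+v)^2dk$.

In both cases (19) gives the claimed limit for the cell, with $V$ frozen at $v$. Now sum over $i$. Since $\sum_im(\theta_i^2)=m(\zeta^2)$, the errors from (21) add up to $O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ finishes the proof. ∎

**The fermions beyond the edge.** Take $\zeta=1$ near $\{V\le\mu\}$. By (12), $\zeta$ may be dropped in Lemma 5. For large $D$, Lemma 1(ii) with $\Lambda=DK$ gives

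$$\limsup_{\hbar\to0}\|Q_{p_e+DK}\Pi\|_2^2\lesssim D^{-4-2\beta}.\tag{22}$$

By approximation from above and below, Lemma 5 extends to $f^2$ continuous with compact support. With (22) it also extends to $f=\mathbf 1_{(s,\infty)}$. Here the support lies in $(p_e,\infty)$, bounded away from $p_e$, if $\beta=1/2$. It lies in $(0,\infty)$, bounded away from $0$, if $\beta<1/2$.

The positive operators $f_K\Pi f_K$ thus have vanishing norm and convergent trace. Consequently

$$\det(1-f_K\Pi f_K)\longrightarrow\exp\Big(-\iint f^2\nu_\beta\,dp\,dm\Big).$$

For $f^2=1-e^{-u}$, with $u\ge0$ continuous and compactly supported, the left side is the Laplace functional of the momenta. This proves the Poisson limit in Theorem 2(a). The choice $f=\mathbf 1_{(s,\infty)}$ proves Theorem 2(b).

**The factorization (3).** Suppose that $\beta=1/2$, that $V$ has order $\alpha$, and that (Q) holds near $0$. For small $L_0\le1$, Lemma 2 gives

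$$\Big|\Delta_t\sum_LU_L\Big|_2^2\lesssim\sum_L\omega(U_L,t)^2\le M(t)=o(t).$$

The function $|x|^\alpha$ also has zero quadratic variation. So $m$ vanishes near $0$, and after shrinking $L_0$ it vanishes on $\mathrm{supp}\,\sigma_0$. Then $k_F\le p_e-c$ on $\mathrm{supp}\,m$, and $\mathcal N<\infty$.

Take $\zeta=1$ also near $\mathrm{supp}\,\sigma_0$, and write

$$Q\Pi=Q\sigma_0\Pi+Q(\zeta-\sigma_0)\Pi+Q(1-\zeta)\Pi .$$

The first term tends to $\mathbf 1(P>s)\Pi_\alpha$ in HS norm by Lemma 3, and the third tends to $0$ by (12). On the support of $\zeta-\sigma_0$ we have $V\ge c$, so Lemma 5 applies to functions $f$ whose support starts slightly below $p_e$. Together with the tail bound from Lemma 1(ii), it shows that the second term tends to $0$ in operator norm and that its squared HS norm tends to $\mathcal N$.

Put $\mathcal K=\mathbf 1(P>s)\Pi_\alpha\mathbf 1(P>s)$. The cross terms in the trace vanish in the limit, because the second term tends weakly to $0$ among HS operators. Thus

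$$\|Q\Pi Q-\mathcal K\|\to0,\qquad\mathrm{tr}\,Q\Pi Q\to\mathrm{tr}\,\mathcal K+\mathcal N .$$

Norm convergence with bounded trace norms implies convergence in HS norm. The regularized determinant $\det_2(1-\mathcal T)=\det(1-\mathcal T)\,e^{\mathrm{tr}\,\mathcal T}$ is continuous in that norm. Therefore

$$\det(1-Q\Pi Q)\longrightarrow e^{-\mathcal N}\det(1-\mathcal K),$$

which is (3). ∎
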